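\documentclass[12pt, twoside, leqno]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Question}[Theorem]{Question}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\IND}{\mathbf{1}}
\newcommand{\conv}{\operatorname{conv}}

\begin{document}

\title{The small-ball method without stability:\\ a sharp fixed point for almost isometric lower bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mendelson's extension of the small-ball method yields an almost isometric lower bound on the quadratic empirical process on most blocks of a sample. It requires a stable lower bound for individual functions, an entropy condition and a bound on Rademacher oscillations.

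We show that stability is not needed as an assumption, and we weaken the other two conditions by powers of the accuracy and of the proportion of exceptional blocks. In the range of parameters that contains the standard examples, one localized Rademacher condition replaces both. Its radius and its level are optimal up to absolute constants. In particular, the logarithm-free estimates on the smallest eigenvalue of a heavy-tailed sample covariance matrix extend to all convex, centrally symmetric classes, and to majority votes.
\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_N$ be independent points with distribution $\mu$. Write $N=mn$ and split $\{1,\dots,N\}$ into consecutive blocks $I_1,\dots,I_n$ of size $m$. For a set of indices $I$ put $P_If=|I|^{-1}\sum_{i\in I}f(X_i)$. The subject of this article is the following problem, posed in \cite{Men}.

\begin{Question}\label{qu}
Given $H\subset L_2(\mu)$ and $0<\xi,\eta<1$, for which $r$ is it likely that
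\begin{equation}\label{eq:goal}
\inf_{\{h\in H:\|h\|_{L_2}\ge r\}}\left|\left\{j:P_{I_j}h^2\ge(1-\xi)\|h\|_{L_2}^2\right\}\right|\ge(1-\eta)n\,?
\end{equation}
\end{Question}

For $n=1$ and linear functionals this is a question about the smallest singular value of a random matrix. The version with many blocks is used in the analysis of tournament procedures \cite{LM}. In both settings one wants to allow heavy tails, and so two-sided concentration is not available.

The small-ball method \cite{MenACM,KM} gives isomorphic lower bounds for general classes. Almost isometric bounds for $n=1$ are known under $L_p$--$L_2$ norm equivalence. For a space of dimension $d$ one may take $\xi\sim(d/N)^{\min\{1/2,1-2/p\}}$, by the work of Koltchinskii and Mendelson \cite{KM}, Oliveira \cite{Oli} and Yaskov \cite{Yas14,Yas15}. Their proofs use the linear structure. The arguments of van de Geer and Muro \cite{vdGM} and of Mendelson \cite{MenAgg} apply to other classes, but they lose a power of $d/N$ when specialized to a subspace.

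The answer to Question \ref{qu} given in \cite{Men} is based on the next notion.

\begin{Definition}\label{def:slb}
Let $\ell\ge0$ be an integer. We say that $h$ satisfies a \emph{stable lower bound} with parameters $(\xi,\ell,k)$ when
$$
\Pr\Bigl(\min_{|J|\le\ell}\frac1m\sum_{i\in I_1\setminus J}h^2(X_i)<(1-\xi)\|h\|_{L_2}^2\Bigr)\le2e^{-k}.
$$
\end{Definition}

The case $\ell=0$ is an ordinary lower tail estimate, with no stability.

Let $D$ and $S$ be the unit ball and the unit sphere of $L_2(\mu)$, and put $H_r=H\cap rD$. Let ${\cal M}(F,\Delta D)$ be the packing number of $F$ in $L_2(\mu)$ at scale $\Delta$. With $(\eps_i)$ denoting independent random signs, set
$$
R_K(F)=\E\sup_{f\in F}\Bigl|\frac1K\sum_{i=1}^K\eps_if(X_i)\Bigr|.
$$

\begin{Theorem}[{\cite[Theorem 3.1]{Men}}]\label{thm:old}
Let $H$ be star-shaped around $0$ and let $k\ge\max\{4,2\log(4/\eta)\}$. Suppose that, for suitable absolute constants $c_i$,
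\begin{description}
\item{$(1)$} all functions in $H\cap rS$ satisfy a stable lower bound with parameters $(\xi/2,\ell,k)$;
\item{$(2)$} $\log{\cal M}(H\cap rS,c_0\sqrt\eta\,\xi rD)\le\eta nk/16$;
\item{$(3)$} $R_N\bigl((H_r-H_r)\cap c_0\sqrt\eta\,\xi rD\bigr)\le c_1\eta\xi r\sqrt{\ell/m}$.
\end{description}
Then \eqref{eq:goal} fails with probability at most $2\exp(-c_2\eta n\min\{k,\ell\})$. Conditions $(2)$ and $(3)$ follow from
\begin{description}
\item{$(4)$} $R_N(H_r)\le c_3\eta\xi r\sqrt{\min\{k,\ell\}/m}$;
\item{$(5)$} differences of $c_0\sqrt\eta\,\xi r$-separated elements of $H\cap rS$ satisfy a stable lower bound with parameters $(1/2,\ell,k)$.
\end{description}
\end{Theorem}

A counterpart for random positive semidefinite matrices, again under a stable lower bound, is due to Bartl and Mendelson \cite[Theorem 4.4]{BM}. For general classes, Theorem \ref{thm:old} is the strongest answer to Question \ref{qu} that we are aware of. We improve it in three ways.

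\begin{description}
\item{$\bullet$} Theorem \ref{thm:old} is empty when $\ell=0$. In our result the complexity bound involves $\max\{k,\ell\}$, and the probability estimate involves only $k$. Thus $\ell=0$ is allowed, and stability becomes part of the conclusion.

\item{$\bullet$} The factor $\xi$ on the right-hand side of $(3)$ is replaced by $\sqrt\xi$. The factor $\eta$ is removed by passing from $R_N$ to $R_K$ with $K\approx\eta N$. This is never a loss, and it gains $\eta^{-1/2}$ when the averages scale as $K^{-1/2}$. The mesh in $(2)$ may be increased to $\xi r\sqrt{m/k}$.

\item{$\bullet$} When $k\le\xi^2m$, as in all the examples in \cite[Section 2.1]{Men}, neither $(2)$ nor $(5)$ is needed. For instance, if $H$ is convex and centrally symmetric, it suffices to add to $(1)$ the fixed point condition
\begin{equation}\label{eq:fixed}
R_K(H\cap\rho D)\le c\rho\sqrt{k/m},\qquad\text{where }\ \rho=r\sqrt{\xi\max\{1,\ell/k\}}.
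\end{equation}
\end{description}

We also show that the radius and the level in our Rademacher condition cannot be improved, apart from constant factors.

\vskip0.3cm
A word on notation. The letters $c,C,c_1,\dots$ stand for positive constants, which are absolute unless a dependence is indicated, and $a\lesssim b$ means $a\le Cb$. Only $C_0$ keeps its value throughout. To avoid questions of measurability, we assume that $H\cap rS$ has a countable subset that is dense for pointwise convergence of sequences. The expectation of a supremum is understood as a supremum over finite subclasses. We often use the fact that $KR_K(F)$ is nondecreasing in $K$, which follows from Jensen's inequality.

\section{Beyond stability}

In \cite{Men}, stability is used to discard the coordinates on which an oscillation is large. We truncate instead. The aim of this section is to show that a lower tail estimate, stable or not, already determines a good level of truncation. We use the following theorem of Feige \cite[Theorem 1, with $\delta=1/12$]{Fei}.

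\begin{Theorem}\label{thm:feige}
If $Y_1,\dots,Y_m$ are independent copies of a nonnegative integrable random variable $Y$, then $\Pr\bigl(\sum_{i=1}^mY_i\le(m+\frac1{12})\E Y\bigr)\ge\frac1{13}$.
\end{Theorem}

In particular, for $0<\xi'<1$,
\begin{equation}\label{eq:feige}
\Pr\Bigl(\frac1m\sum_{i=1}^mY_i<1-\xi'\Bigr)<\frac1{13}\quad\Longrightarrow\quad\E Y\ge1-\xi'-\frac1m.
\end{equation}

\subsubsection*{A single function}

Let $C_0$ be a large absolute constant, to be fixed in the next proof, and put
\begin{equation}\label{eq:param}
L=\max\{k,\ell\},\quad M^2=\frac{C_0\xi m}{L},\quad\sigma^2=\frac{\xi^2m}{k},\quad\psi(x)=\min\{x^2,M^2\}.
\end{equation}

\begin{Lemma}\label{lem:single}
Let $0<\xi'<1$, $\xi\ge\xi'$ and $4\le k\le\xi m$. If $h\in S$ satisfies a stable lower bound with parameters $(\xi',\ell,k)$, then $\ell\le\xi'm+1/12$, and
\begin{align}
&\Pr\bigl(P_{I_1}\psi(h)<1-\xi'\bigr)\le2e^{-0.99k},\label{eq:s1}\\
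&\E h^2\IND_{\{|h|>M/6\}}\le5\xi,\label{eq:s2}\\
&\E h^2\psi(h)\IND_{\{h^2>2\}}\lesssim\sigma^2.\label{eq:s3}
\end{align}
\end{Lemma}

\begin{proof}
Put $f=h^2$, and note that $2e^{-k}<1/13$ and $1/m\le\xi$. Clearly $\ell<m$. Theorem \ref{thm:feige}, applied to the first $m-\ell$ coordinates, gives $m-\ell+1/12\ge(1-\xi')m$, which is the bound on $\ell$.

We claim that for a small absolute constant $c_0\le1$, if $0\le\phi\le\IND_{\{f>2\}}$, then
\begin{equation}\label{eq:tilt}
\E\phi^2\le c_0k/m\quad\Longrightarrow\quad\E f\phi\le4\xi.
\end{equation}
Indeed, $\E\phi\le1/2$. Hence $w=(1-\phi)/(1-\E\phi)$ is the density of a probability measure $\nu$, and it satisfies $0\le w\le2$ and $\E(w-1)^2\le4\E\phi^2$. By Taylor's formula, $\E w^{10}\le1+C\E\phi^2$. For the event ${\cal A}=\{P_{I_1}f<1-\xi'\}$, H\"older's inequality gives
$$
\nu^m({\cal A})\le(2e^{-k})^{9/10}(\E w^{10})^{m/10}\le2e^{-0.85k}<\frac1{13},
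$$
provided that $c_0$ is small enough. By \eqref{eq:feige},
$$
1-2\xi\le\E fw=1-\frac{\E(f-1)\phi}{1-\E\phi}.
$$
Since $f\le2(f-1)$ wherever $\phi\ne0$, \eqref{eq:tilt} follows.

Let $b=5\xi m/(c_0k)\ge5$ and $\phi_0=\min\{f/b,1\}\IND_{\{f>2\}}$. Suppose that $\E f\phi_0>5\xi$, and choose a multiple $\phi\le\phi_0$ of $\phi_0$ with $\E f\phi=5\xi$. Then $\E\phi^2\le\E f\phi/b=c_0k/m$, contrary to \eqref{eq:tilt}. Therefore
\begin{equation}\label{eq:b}
\E f\min\{f,b\}\IND_{\{f>2\}}\le5\xi b.
\end{equation}
As $M^2\le C_0b$, this proves \eqref{eq:s3}. For the other two claims there are two cases.

Suppose that $\ell\le k$. For $C_0$ large, $M^2/36\ge b$, and \eqref{eq:s2} follows from \eqref{eq:b}. Thus $\Pr(f>M^2)\le\min\{1/2,5k/(C_0m)\}$, and the event ${\cal B}=\{\max_{i\le m}f(X_i)\le M^2\}$ has probability at least $e^{-10k/C_0}\ge e^{-k/100}$. Both ${\cal B}$ and the event ${\cal A}'$ in \eqref{eq:s1} are decreasing in the independent variables $f(X_i)$. By Harris' inequality (see \cite{BLM}),
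$$
\Pr({\cal A}')\Pr({\cal B})\le\Pr({\cal A}'\cap{\cal B})\le\Pr({\cal A})\le2e^{-k},
$$
which gives \eqref{eq:s1}.

Suppose that $\ell>k$ and put $q=e^{-4}\ell/m$. Only the distribution of $f$ matters, so we may assume that there is a set $E$ of measure $q$ on which $f$ takes its largest values. The probability that more than $\ell$ of the points $X_1,\dots,X_m$ fall in $E$ is at most $(emq/\ell)^\ell\le e^{-3k}$. Hence
$$
\Pr\bigl(P_{I_1}(f\IND_{E^c})<1-\xi'\bigr)\le2e^{-k}+e^{-3k}\le2e^{-0.99k}<\frac1{13}.
$$
By \eqref{eq:feige}, $\E f\IND_E\le2\xi$. Consequently $f\le2\xi/q\le M^2/36$ on $E^c$ if $C_0$ is large, and \eqref{eq:s2} follows. So does \eqref{eq:s1}, because $f\IND_{E^c}\le\psi(h)$.
\end{proof}

\subsubsection*{Differences and convex combinations}

The estimates \eqref{eq:s2} and \eqref{eq:s3} can be written as convex constraints. This is why no assumption on differences, such as $(5)$, will be needed. Put $\Phi(y)=\int_0^y\min\{u,M^2\}\,du$. The function $\Phi$ is convex and increasing on $[0,\infty)$, and
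\begin{equation}\label{eq:Phi}
\tfrac12\psi(x)^2\le\tfrac12x^2\psi(x)\le\Phi(x^2)\le x^2\psi(x).
\end{equation}

\begin{Lemma}\label{lem:hull}
Let $T\subset S$ consist of functions as in Lemma \ref{lem:single}, and suppose that its $L_2$ diameter is at most $2\sigma$. For every $h\in T$ and $g\in\conv(T-T)$,
\begin{align}
&\E(|g|-M/3)_+^2\le20\xi,\qquad\E\bigl((h+g)^2-M^2\bigr)_+\le180\xi,\label{eq:h1}\\
&\E g^2\le4\sigma^2,\qquad\E\Phi(g^2)\lesssim\sigma^2.\label{eq:h2}
\end{align}
\end{Lemma}

\begin{proof}
All four expressions are convex in $g$, so we may take $g=h_1-h_2$ with $h_1,h_2\in T$. By \eqref{eq:s2} and the triangle inequality,
$$
\|(|g|-M/3)_+\|_{L_2}\le2\sqrt{5\xi}\quad\text{and}\quad\|(|h+g|-M/2)_+\|_{L_2}\le3\sqrt{5\xi}.
$$
Since $(x^2-M^2)_+\le4(|x|-M/2)_+^2$, \eqref{eq:h1} follows. The bound on $\E g^2$ is the assumption on the diameter. Finally, at each point either $g^2\le8$, or $|g|\le2|h_i|$ for some $i$ with $h_i^2>2$. Thus
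$$
\Phi(g^2)\le8g^2+16\sum_{i=1}^2h_i^2\psi(h_i)\IND_{\{h_i^2>2\}},
$$
and \eqref{eq:s3} completes the proof.
\end{proof}

\section{The main result}

Fix $0<\xi,\eta<1$ and set
$$
s=\lfloor\eta n\rfloor+1,\qquad K=sm.
$$
Thus $s$ is the least number of bad blocks that violates \eqref{eq:goal}, and $\eta N<K\le N$. Recall that $L=\max\{k,\ell\}$.

\begin{Theorem}\label{thm:main}
For every $0<\tau<1$ there is $c=c(\tau)>0$ with the following property. Let $H$ be star-shaped around $0$, let $r>0$, $\ell\ge0$ and $\max\{4,2\log(4/\eta)\}\le k\le\xi m$, and put $\rho=r\sqrt{\xi L/k}$. Suppose that
\begin{description}
\item{$(a)$} all functions in $H\cap rS$ satisfy a stable lower bound with parameters $((1-\tau)\xi,\ell,k)$;
\item{$(b)$} $H\cap rS$ is a union of at most $\exp(sk/16)$ sets, each of $L_2$ diameter at most $2\xi r\sqrt{m/k}$;
\item{$(c)$} each of these sets $T$ satisfies
$$
R_K\bigl(\conv(T-T)\cap\rho D\bigr)\le c\rho\sqrt{k/m}=cr\sqrt{\xi L/m}.
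$$
\end{description}
Then, with probability at least $1-2\exp(-sk/4)$, for every $h\in H$ with $\|h\|_{L_2}\ge r$ there are at least $(1-\eta)n$ blocks $I_j$ on which
$$
\min_{|J|\le cL}\frac1m\sum_{i\in I_j\setminus J}h^2(X_i)\ge(1-\xi)\|h\|_{L_2}^2.
$$
\end{Theorem}

When $k\le\xi^2m$, Condition $(b)$ holds with the single set $T=H\cap rS$.

\begin{Corollary}\label{cor:forms}
After decreasing $c(\tau)$, Conditions $(b)$ and $(c)$ may be replaced by any one of the following.
\begin{description}
\item{$(i)$} For some $\Delta\le\xi r\sqrt{m/k}$,
$$
\log{\cal M}(H\cap rS,\Delta D)\le\frac{sk}{16}\quad\text{and}\quad R_K\bigl((H_r-H_r)\cap\Delta D\bigr)\le cr\sqrt{\frac{\xi L}m}.
$$
\item{$(ii)$} $k\le\xi^2m$ and $R_K(H_r)\le cr\sqrt{\xi L/m}$.
\item{$(iii)$} $k\le\xi^2m$, $H$ is convex and centrally symmetric, and \eqref{eq:fixed} holds.
\end{description}
\end{Corollary}

\begin{proof}
For $(i)$, take the sets $T=H\cap rS\cap(v+\Delta D)$, where $v$ runs over a maximal $\Delta$-separated subset of $H\cap rS$, and use $R_K(\conv(T-T))\le2R_K(T-v)$. In the other cases take $T=H\cap rS$. Then $R_K(\conv(T-T))\le2R_K(H_r)$, and in case $(iii)$ one has $\conv(T-T)\cap\rho D\subset2(H\cap\rho D)$.
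\end{proof}

To compare with Theorem \ref{thm:old}, take $\tau=1/2$ and note that $R_K\le R_N/\eta$. Up to the values of the absolute constants, $(2)$ and $(3)$ imply $(i)$ with a factor $\sqrt\xi$ to spare. If $k\le\xi^2m$, then $(4)$ alone implies $(ii)$, with a factor $(\xi\min\{k,\ell\}/L)^{1/2}$ to spare. The exponent in the probability estimate improves from $c_2\eta n\min\{k,\ell\}$ to $\eta nk/4$.

The range $k>\xi m$ is simpler, and stability is not needed there either.

\begin{Proposition}\label{prop:large}
There is an absolute constant $c$ with the following property. Suppose that $k>\xi m$, that Conditions $(1)$ and $(2)$ of Theorem \ref{thm:old} hold with $\ell=0$ and $c_0=c$, and that $R_N((H_r-H_r)\cap c\sqrt\eta\,\xi rD)\le c\eta\xi r$. Then \eqref{eq:goal} holds with probability at least $1-2\exp(-c\eta\xi N)$.
\end{Proposition}

By Lemma \ref{lem:single}, the integer $\ell$ in $(1)$ is at most $\xi m$. Hence Theorem \ref{thm:main} and Proposition \ref{prop:large} together contain Theorem \ref{thm:old} for all values of the parameters, up to the values of the absolute constants.

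\subsubsection*{Convex classes with equivalent norms}

\begin{Corollary}\label{cor:Lp}
Let $p>2$ and $\Lambda\ge1$. There are constants $c_1,c_2,c_3$, depending only on $p$ and $\Lambda$, with the following property. Let $H$ be convex and centrally symmetric, with $\|h\|_{L_p}\le\Lambda\|h\|_{L_2}$ for all $h\in H$. Put $\alpha=c_1\xi^{\max\{2,p/(p-2)\}}$ and suppose that $\alpha m\ge\max\{4,2\log(4/\eta)\}$. If
$$
R_K(H\cap\rho_0D)\le c_2\sqrt\alpha\,\rho_0
$$
for some $\rho_0>0$, then with probability at least $1-2\exp(-\alpha K/4)$, \eqref{eq:goal} holds for
$$
r=c_3\,\rho_0\,\xi^{-\min\{1/2,\,1/(p-2)\}}.
$$
\end{Corollary}

\begin{proof}
By \cite[Section 2.1]{Men}, norm equivalence implies a stable lower bound with parameters $(\xi/2,\ell,k)$, where $\ell=\lfloor c_1m\xi^{p/(p-2)}\rfloor$ and $k=\alpha m\le\xi^2m$. For a suitable $c_3$ one then has $\rho\ge\rho_0$. The function $x\mapsto R_K(H\cap xD)/x$ is nonincreasing, so Corollary \ref{cor:forms}$(iii)$ applies.
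\end{proof}

If $H$ is a space of dimension $d$, then $R_K(H\cap xD)\le x\sqrt{d/K}$, and the condition is $\alpha K\ge Cd$. For $n=1$ this is the known order from \cite{KM,Oli,Yas14,Yas15}. Condition $(2)$ would require an additional factor $\log(e/(\eta\xi))$.

For larger classes the gain is polynomial. Suppose that for some $0<\gamma<1$, at the relevant scales, $R_K(H\cap xD)\lesssim x^{1-\gamma}/\sqrt K$ and $\log{\cal M}(H\cap rS,xD)\gtrsim x^{-2\gamma}$. Corollary \ref{cor:Lp} allows $r$ of order $\xi^{-1/2}(\alpha K)^{-1/(2\gamma)}$. With the same $k$, Condition $(2)$ forces a radius that is larger by a factor of order at least $(\eta\xi)^{-1/2}$.

\subsubsection*{Optimality}

\begin{Theorem}\label{thm:sharp}
Let $\xi\le1/6$, $\eta\le1/2$, $4\le k\le\xi^2m/400$ and $0\le\ell\le k/\xi$, and put $r=1$ and $\rho=\sqrt{\xi L/k}$. There are finite classes $T_1$ and $T_2$ of functions of norm one, on finite probability spaces, with the following properties. Their members satisfy a stable lower bound with parameters $(\xi/2,\ell,k)$. For each class, \eqref{eq:goal} fails with probability at least $1/2$. Moreover,
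\begin{align*}
&R_K\bigl(\conv(T_1-T_1)\bigr)\le40\rho\sqrt{k/m},\\
&R_K\bigl(\conv(T_2-T_2)\cap xD\bigr)\le Cx\sqrt{k/m}\quad\text{for every }x>0.
\end{align*}
\end{Theorem}

The star-shaped hulls of these classes satisfy $(a)$ with $\tau=1/2$, and $(b)$ with a single set. The first shows that the right-hand side of $(c)$ cannot be multiplied by a large absolute constant. The second shows that, with the right-hand side unchanged, the ball $\rho D$ cannot be shrunk by a large absolute constant. These are worst-case statements: we do not claim that $(c)$ is necessary for each individual class.

\section{Proof of Theorem \ref{thm:main}}

By scaling we may take $r=1$. We use the notation \eqref{eq:param}, and apply Lemma \ref{lem:single} with $\xi'=(1-\tau)\xi$. Put $\alpha=k/m$ and $t=\lceil s/10\rceil$. Then
\begin{equation}\label{eq:rel}
sk=\alpha K,\quad\alpha\sigma^2=\xi^2,\quad\xi\le\rho^2,\quad M^2\rho^2=C_0\sigma^2,\quad\alpha M^2\le C_0\xi.
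\end{equation}
We shall show that with probability at least $1-2e^{-sk/4}$,
\begin{equation}\label{eq:target}
\bigl|\{j:P_{I_j}\psi(h)<1-(1-\tau/2)\xi\}\bigr|\le s-1\quad\text{for every }h\in H\cap S.
\end{equation}
This implies the theorem. Indeed, $s-1\le\eta n$, and removing at most $\tau L/(2C_0)$ terms reduces $P_{I_j}\psi(h)$ by at most $\tau\xi/2$. Functions of larger norm are handled by normalizing them, since $H$ is star-shaped.

Conditions $(a)$--$(c)$ pass to subsets of $H\cap S$, and a violation of \eqref{eq:target} persists under pointwise approximation. So it is enough to prove \eqref{eq:target} when the sets $T$ are finite. For such a set, $B=\conv(T-T)$ is a symmetric polytope in a finite-dimensional space of functions. The proof has three steps.

\begin{description}
\item{$(1)$} A fixed function is very unlikely to have more than $s-t$ bad blocks.
\item{$(2)$} Condition $(c)$ yields a linear map $A$, whose rank is a small multiple of $sk$, such that $B\cap\ker A$ is small. We discretize the image $A(B)$ in its own norm and at a \emph{constant} scale. This is why no logarithm appears.
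\item{$(3)$} The resulting cells are too large for a direct use of the contraction inequality. We average over a random perturbation in $A(B)$, and apply contraction only along $\ker A$.
\end{description}

The overall scheme, an individual estimate followed by a union bound and a bound on oscillations, is that of \cite{Men}. Step $(2)$ is a version of the low-$M^*$ estimate (see \cite{PT}), proved by the small-ball argument of \cite{MenACM,KM}. The averaging in Step $(3)$ adapts the PAC-Bayesian smoothing of Audibert and Catoni \cite{AC} and Oliveira \cite{Oli}; here it is carried out in a quotient and lifted back to $B$ by a nonlinear map.

\begin{Lemma}\label{lem:binom}
Let $v\in H\cap S$. With probability at least $1-e^{-sk/3}$, there are at most $s-t$ blocks on which $P_{I_j}\psi(v)<1-\xi'$.
\end{Lemma}

\begin{proof}
Put $b=s-t+1\ge0.9s\ge0.9\eta n$, and recall that $1/\eta\le e^{k/2}/4$. By \eqref{eq:s1}, the probability that there are at least $b$ such blocks is at most
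$$
\Bigl(\frac{en}{b}\cdot2e^{-0.99k}\Bigr)^b\le\Bigl(\frac{e}{1.8}\,e^{-0.49k}\Bigr)^b\le e^{-0.38kb}\le e^{-sk/3}.
$$
\end{proof}

\begin{Lemma}\label{lem:section}
There is an absolute constant $c_1$ with the following property. Let $0<\theta<1$ and suppose that $(c)$ holds with $c\le c_1\theta^2$. Then there is a linear map $A$ on the span of $B$, of rank $d\le\theta sk$, such that $U=B\cap\ker A$ satisfies
\begin{equation}\label{eq:U}
\sup_{u\in U}\E\psi(u)\le\theta\rho^2\quad\text{and}\quad R_K(U)\le6c\rho\sqrt\alpha.
\end{equation}
\end{Lemma}

\begin{proof}
If $u\in B$ and $\E\psi(u)\le\theta\rho^2$, then by \eqref{eq:h1},
$$
\|u\|_{L_2}\le(\E\psi(u))^{1/2}+\|(|u|-M)_+\|_{L_2}\le\rho+\sqrt{20\xi}\le6\rho.
$$
Also, $B\cap6\rho D\subset6(B\cap\rho D)$. Thus the first claim in \eqref{eq:U} implies the second, and the set
$$
W=\{u\in B:\E\psi(u)=\theta\rho^2\}
$$
satisfies $R_K(W)\le6c\rho\sqrt\alpha$. Every $u\in B$ with $\E\psi(u)\ge\theta\rho^2$ has a multiple in $W$. It therefore suffices to find $A$ whose kernel misses $W$. If $W$ is empty we take $A=0$, so assume that it is not.

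Let $d_0=\max\{1,\lfloor\theta sk\rfloor\}$, $b=\lfloor K/d_0\rfloor$ and $\kappa^2=b\theta\rho^2$. We have $\theta sk/2\le d_0\le sk\le K$ and $b\ge K/(2d_0)$. By \eqref{eq:rel},
\begin{equation}\label{eq:kappa}
\kappa^2\ge\frac{\theta\xi}{2\alpha}\ge\frac{\theta M^2}{2C_0}\quad\text{and}\quad d_0\kappa\ge\frac\theta2K\rho\sqrt\alpha.
\end{equation}
Choose disjoint sets $J_1,\dots,J_{d_0}\subset\{1,\dots,K\}$ of size $b$, and consider the random linear functionals $Z_j(u)=\sum_{i\in J_j}\eps_iu(X_i)$.

Fix $u\in W$. The variable $Y=\sum_{i\in J_j}\psi(u(X_i))$ satisfies $\E Y=\kappa^2$ and $\E Y^2\le\kappa^4+M^2\kappa^2\lesssim\kappa^4/\theta$. By the Paley--Zygmund inequality, $\Pr(Y\ge\kappa^2/4)\gtrsim\theta$. By the same inequality, conditionally on the sample, $|Z_j(u)|\ge\sqrt Y/2$ with probability at least $3/16$. Hence
$$
\E\min\{|Z_j(u)|,\kappa\}\ge c_2\theta\kappa.
$$
The processes $Z_j$ are independent and symmetric. By symmetrization and contraction \cite{LT}, followed by \eqref{eq:kappa},
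\begin{align*}
\E\inf_{u\in W}\sum_{j=1}^{d_0}\min\{|Z_j(u)|,\kappa\}&\ge c_2\theta d_0\kappa-2KR_K(W)\\
&\ge\Bigl(\frac{c_2\theta^2}2-12c\Bigr)K\rho\sqrt\alpha>0,
\end{align*}
provided that $c_1<c_2/24$. So some realization of $A=(Z_1,\dots,Z_{d_0})$ vanishes nowhere on $W$.

It remains to check that $d_0\le\theta sk$. If not, then $d_0=1$, and any $u\in W$ gives $c_2\theta\kappa\le\E|Z_1(u)|\le KR_K(W)$. This contradicts the inequality $c_2\theta d_0\kappa>2KR_K(W)$ just obtained.
\end{proof}

The third step uses Bousquet's form of Talagrand's inequality \cite{Bou}; see also \cite[Theorem 12.5]{BLM}.

\begin{Theorem}\label{thm:bousquet}
Let $F$ be a countable class with $|f-\E f|\le b$ for all $f\in F$, and let $Z=\sup_{f\in F}\sum_{i\in I}(f(X_i)-\E f)$. For every $\lambda\ge0$,
$$
\log\E e^{\lambda Z}\le\lambda\E Z+\Bigl(|I|\sup_{f\in F}\E f^2+2b\,\E Z\Bigr)\frac{e^{\lambda b}-\lambda b-1}{b^2}.
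$$
\end{Theorem}

\begin{Lemma}\label{lem:osc}
There is $\delta=\delta(\tau)\in(0,1/3]$ with the following property. Let $A$ be as in Lemma \ref{lem:section}, with $\theta\le\delta$ and $c\le\delta$, and put $Q=A(B)$. Let $T'\subset T$ satisfy $A(T'-T')\subset\delta Q$, and let $v$ minimize $\E\psi(h)$ over $h\in T'$. If $I$ is a union of $t$ blocks, then
$$
\Pr\Bigl(\max_{h\in T'}P_I\bigl(\psi(v)-\psi(h)\bigr)>\frac{\tau\xi}2\Bigr)\le e^{-2sk}.
$$
\end{Lemma}

\begin{proof}
Fix a Euclidean norm on the span of $B$. For $y\in Q$ let $g_y$ be the point of least norm in $B\cap A^{-1}(y)$. The map $y\mapsto g_y$ is Borel and odd. Let $\E_y$ denote the average with respect to the uniform measure on the $d$-dimensional body $Q$ (a point mass if $d=0$). Then $\E_yg_y=0$. Define a function $G\ge0$ by $G^2=\delta^2\E_yg_y^2$. For $z\in Q$ and $u\in2U$ put
$$
f_{z,u}=\psi(v)+\psi(G)-\psi(v+2\delta g_z+u),
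$$
and let
$$
\Gamma_z=\sup_{u\in2U}\sum_{i\in I}\bigl(f_{z,u}(X_i)-\E f_{z,u}\bigr).
$$

\emph{Smoothing.} Let $h\in T'$ and write $A(h-v)=\delta x$ with $x\in Q$. For $y\in Q$ set
$$
z=\frac{x+y}2\in Q,\qquad u=h-v+\delta g_y-2\delta g_z.
$$
Then $Au=0$ and $u\in(1+3\delta)B$, so $u\in2U$. Moreover, $h+\delta g_y=v+2\delta g_z+u$. Pointwise, $\E_y(h+\delta g_y)^2=h^2+G^2$. Since $\min\{\cdot,M^2\}$ is concave and subadditive on $[0,\infty)$, it follows that $\E_y\psi(h+\delta g_y)\le\psi(h)+\psi(G)$. In other words,
\begin{equation}\label{eq:pointwise}
\psi(v)-\psi(h)\le\E_yf_{z,u}.
\end{equation}
To bound the mean of the right-hand side, write $\psi(a)=a^2-\chi(a)$, where $\chi(a)=(a^2-M^2)_+$. The function $\chi$ is convex and nonnegative, so $\chi(h+\delta g_y)\le\chi(h)+\delta\chi(h+g_y)$. Using $\psi(G)\le G^2$ we obtain
$$
\E_yf_{z,u}\le\psi(v)-\psi(h)+\delta\,\E_y\chi(h+g_y).
$$
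By the choice of $v$ and by \eqref{eq:h1}, the mean of this function is at most $180\delta\xi$. Thus \eqref{eq:pointwise} gives
$$
P_I\bigl(\psi(v)-\psi(h)\bigr)\le180\delta\xi+\frac1{|I|}\E_y\Gamma_{(x+y)/2}.
$$
The distribution of $(x+y)/2$ has density at most $2^d$ with respect to the uniform measure on $Q$. By Jensen's inequality, for every $\lambda>0$ and every sample,
\begin{equation}\label{eq:smooth}
\max_{h\in T'}P_I\bigl(\psi(v)-\psi(h)\bigr)\le180\delta\xi+\frac1{\lambda|I|}\log\bigl(2^d\,\E_ye^{\lambda\Gamma_y}\bigr).
\end{equation}

\emph{Second moments.} We claim that
\begin{equation}\label{eq:var}
\E f_{z,u}^2\lesssim\delta\sigma^2\quad\text{for all }z\in Q,\ u\in2U.
\end{equation}
Put $w=2\delta g_z$ and write
$$
f_{z,u}=\psi(G)+\bigl[\psi(v)-\psi(v+w)\bigr]+\bigl[\psi(v+w)-\psi(v+w+u)\bigr].
$$
By \eqref{eq:Phi}, the convexity of $\Phi$ and \eqref{eq:h2},
$$
\E\psi(G)^2\le2\delta^2\,\E_y\E\Phi(g_y^2)\lesssim\delta^2\sigma^2.
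$$
In the same way, $\E\psi(w)^2\lesssim\delta^2\sigma^2$.

Since $\sqrt{\psi(a)}=\min\{|a|,M\}$, we have $|\sqrt{\psi(a+b)}-\sqrt{\psi(a)}|\le\sqrt{\psi(b)}$, and therefore
\begin{equation}\label{eq:lip}
|\psi(a+b)-\psi(a)|\le\min\Bigl\{2\sqrt{\psi(a)\psi(b)}+\psi(b),\ 2M\sqrt{\psi(b)}\Bigr\}.
\end{equation}
By \eqref{eq:s3} and \eqref{eq:h2},
$$
\E\psi(v)\psi(w)\le2\E w^2+\|\psi(v)\IND_{\{v^2>2\}}\|_{L_2}\|\psi(w)\|_{L_2}\lesssim\delta\sigma^2.
$$
Together with the first bound in \eqref{eq:lip}, this controls the first bracket. By the second bound in \eqref{eq:lip} and by \eqref{eq:U}, the second moment of the other bracket is at most
$$
4M^2\E\psi(u)\le16\theta M^2\rho^2\le16C_0\delta\sigma^2.
$$
This proves \eqref{eq:var}.

\emph{Exponential moments.} Fix $z$. The function $\psi$ is $2M$-Lipschitz and $|I|\le K$. Symmetrization, contraction, \eqref{eq:U} and \eqref{eq:rel} give
$$
\E\Gamma_z\le8MKR_K(U)\le48c\sqrt{C_0}\,K\xi\lesssim\delta K\xi.
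$$
We apply Theorem \ref{thm:bousquet}, with $u$ in a countable dense subset of $2U$, and with
$$
b=3M^2,\qquad\lambda=\frac{160\alpha}{\tau\xi}.
$$
By \eqref{eq:rel}, $\lambda b\le480C_0/\tau$ and $M^2\xi\le C_0\sigma^2$. Hence
$$
\log\E e^{\lambda\Gamma_z}\le C(\tau)\,\delta K\,(\lambda\xi+\lambda^2\sigma^2)\le C'(\tau)\,\delta\,sk.
$$
Choose $\delta$ so that $C'(\tau)\delta\le1$ and $180\delta\le\tau/4$. As $2^d\le e^{sk}$, Fubini's theorem and Markov's inequality show that $2^d\E_ye^{\lambda\Gamma_y}\le e^{4sk}$ with probability at least $1-e^{-2sk}$. Since $|I|=tm\ge sm/10$, we have $4sk/(\lambda|I|)\le\tau\xi/4$. The claim now follows from \eqref{eq:smooth}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $\delta$ from Lemma \ref{lem:osc}, and set
$$
\theta=\min\Bigl\{\delta,\frac1{48\log(5/\delta)}\Bigr\},\qquad c=\min\Bigl\{c_1\theta^2,\delta,\frac{\tau}{2C_0}\Bigr\}.
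$$
For each set $T$ in $(b)$, let $A$ be the map from Lemma \ref{lem:section}. The set $A(T)$ lies in a translate of the symmetric convex body $Q$. By the volumetric estimate, $Q$ can be covered by at most $(5/\delta)^d\le e^{sk/48}$ translates of $(\delta/2)Q$. So $T$ splits into at most that many cells $T'$ with $A(T'-T')\subset\delta Q$. In total there are at most $e^{sk/12}$ cells, each with a centre $v$ as in Lemma \ref{lem:osc}. None of these objects depends on the sample.

The number of unions of $t$ blocks is at most
$$
(en/t)^t\le(en/s)^s\le(e/\eta)^s\le e^{sk/2}.
$$
By Lemmas \ref{lem:binom} and \ref{lem:osc}, outside an event of probability at most
$$
e^{sk/12}\bigl(e^{-sk/3}+e^{sk/2}e^{-2sk}\bigr)\le2e^{-sk/4},
$$
the following two statements hold for every cell. First, its centre satisfies $P_{I_j}\psi(v)\ge1-(1-\tau)\xi$ on all but at most $s-t$ blocks. Second, $P_I(\psi(v)-\psi(h))\le\tau\xi/2$ for every $h$ in the cell and every union $I$ of $t$ blocks.

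The second statement implies that, for each $h$, there are at most $t-1$ blocks with $P_{I_j}(\psi(v)-\psi(h))>\tau\xi/2$. Hence $P_{I_j}\psi(h)\ge1-(1-\tau/2)\xi$ on all but at most $s-1$ blocks, which is \eqref{eq:target}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:large}]
Again let $r=1$. Apply Lemma \ref{lem:single} with $\ell=0$, with $\xi'=\xi/2$, and with $k/m$ in the role of $\xi$. Then \eqref{eq:s1} holds with $M^2=C_0$. Let $V$ be a maximal $c\sqrt\eta\,\xi$-separated subset of $H\cap S$, and let $\pi h\in V$ be a point nearest to $h$. The proof of Lemma \ref{lem:binom} uses only \eqref{eq:s1} and the lower bound on $k$. Thus, with probability at least $1-e^{-sk/4}\ge1-e^{-\eta\xi N/4}$, every $v\in V$ satisfies $P_{I_j}\psi(v)\ge1-\xi/2$ on all but at most $s-t$ blocks.

Put $\varphi(a)=(2M\sqrt{\psi(a)}-\xi/4)_+$. By \eqref{eq:lip},
$$
\psi(\pi h)-\psi(h)\le\xi/4+\varphi(h-\pi h).
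$$
The function $\varphi$ is $2M$-Lipschitz, and $0\le\varphi(a)\le\min\{2M^2,4M^2a^2/\xi\}$. So the means and the second moments of the functions $\varphi(h-\pi h)$ are at most $Cc\eta\xi$. By symmetrization and contraction, the corresponding supremum $Z$ over the whole sample satisfies $\E Z\le Cc\eta\xi N$. If $c$ is small, Theorem \ref{thm:bousquet} with $\lambda=1$ shows that with probability at least $1-e^{-c\eta\xi N}$,
$$
\sup_{h\in H\cap S}\frac1N\sum_{i=1}^N\varphi\bigl((h-\pi h)(X_i)\bigr)\le\frac{\eta\xi}{40}.
$$
On that event, $P_{I_j}\varphi(h-\pi h)>\xi/4$ on at most $\eta n/10<t$ blocks. On the intersection of the two events, $P_{I_j}\psi(h)\ge1-\xi$ on all but at most $s-1$ blocks.
\end{proof}

\section{Proof of Theorem \ref{thm:sharp}}

Both constructions use Chernoff's bound: if $Y$ is binomial, then $\Pr(Y<(1-x)\E Y)\le\exp(-x^2\E Y/2)$.

\subsubsection*{The level}

Let $q=400L/m\le\xi$ and $b=\lceil2qK\rceil$. On $\{0,1,\dots,2b\}$, give the point $0$ mass $1-q$ and every other point mass $q/(2b)$. Let $T_1$ consist of the functions
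$$
h_E=\Bigl(1-2\xi+\frac{4\xi}q\IND_E\Bigr)^{1/2},\qquad E\subset\{1,\dots,2b\},\ |E|=b.
$$
They have norm one. With probability at least $1-e^{-L}$, at least $0.45qm$ points of a block fall in $E$. On that event, after removing at most $\ell\le qm/400$ terms, the normalized sum of squares is at least
$$
1-2\xi-\frac\ell m+4\xi\Bigl(0.45-\frac1{400}\Bigr)\ge1-\frac\xi2.
$$
This is the stable lower bound. Next, $|h_E-h_{E'}|$ vanishes at $0$ and is at most $2\sqrt{\xi/q}$ elsewhere. Hence
$$
R_K(\conv(T_1-T_1))\le2\sqrt{\xi q}=40\rho\sqrt{k/m}.
$$
Finally, by Markov's inequality, with probability at least $1/2$ at most $b$ of the points $X_1,\dots,X_K$ are nonzero. Some set $E$ then avoids all of them, and $P_{I_j}h_E^2=1-2\xi$ for every $j\le s$. Thus \eqref{eq:goal} fails.

\begin{Remark}
When $\ell\le k$, a single function $h_E$ violates \eqref{eq:goal} with probability at least $(1-q)^K\ge e^{-800sk}$. So the order of the exponent in Theorem \ref{thm:main} cannot be improved either.
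\end{Remark}

\subsubsection*{The radius}

Let $q=64k/(\xi^2m)\le1$, $s'=\min\{2s,n\}$, $K'=s'm$ and $d=\lceil16\xi^2qK'\rceil$. Note that $d\lesssim sk$. Let $X=(a,\omega)$, where $\omega$ is a random sign and $a$ is independent of $\omega$, with $\Pr(a=0)=1-q$ and $\Pr(a=b)=q/d$ for $1\le b\le d$. Let $T_2$ consist of the functions
$$
h_x(a,\omega)=\IND_{\{a\ne0\}}\frac{1+x_a\omega}{\sqrt{2q}},\qquad x\in\{-1,1\}^d.
$$
They span a space of dimension $d+1$, which gives the bound on the Rademacher averages. Each $h_x^2$ equals $2/q$ on a set of measure $q/2$ and vanishes elsewhere. With probability at least $1-e^{-k}$, that set contains at least $(1-\xi/4)qm/2$ points of a block. Since $\ell\le\xi qm/8$, the stable lower bound follows.

To see that \eqref{eq:goal} fails, write $X_i=(a_i,\omega_i)$ and $\Sigma_b=\sum_{i\le K'}\omega_i\IND_{\{a_i=b\}}$. Choose $x_b=-1$ if $\Sigma_b\ge0$, and $x_b=1$ otherwise. The variables $Y_i=-x_{a_i}\omega_i\IND_{\{a_i\ne0\}}$, $i\le K'$, are exchangeable, and their sum is $\sum_{b=1}^d|\Sigma_b|$.

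Put $\lambda=qK'/d$, so that $1\le\lambda\le1/(16\xi^2)$. Then $\E\Sigma_b^2=\lambda$ and $\E\Sigma_b^4\le\lambda+3\lambda^2\le4\lambda^2$. By H\"older's inequality $\E|\Sigma_b|\ge\sqrt\lambda/2$, and therefore
$$
\E Y_i\ge\frac{q}{2\sqrt\lambda}\ge2\xi q.
$$
Deleting $X_i$ changes $\sum_b|\Sigma_b|$ by at most $\IND_{\{a_i\ne0\}}$. By the Efron--Stein inequality, the variance of this sum is at most $qK'$. By exchangeability, the covariance of $Y_1$ and $Y_2$ is at most $q/(K'-1)$. So for $j\le s'$ the variance of $\sum_{i\in I_j}Y_i$ is at most $2qm$. It follows that
$$
P_{I_j}h_x^2=\frac1{qm}\sum_{i\in I_j}\bigl(\IND_{\{a_i\ne0\}}-Y_i\bigr)
$$
has mean at most $1-2\xi$ and variance at most $6/(qm)\le\xi^2/4$. By Chebyshev's inequality, $\Pr(P_{I_j}h_x^2\ge1-\xi)\le1/4$. By Markov's inequality, with probability at least $1/2$, more than $s'/2\ge\eta n$ blocks satisfy $P_{I_j}h_x^2<1-\xi$. \qed

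\end{document}
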